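# RELATIVE ERROR PREDICTION UNDER CENSORING THAT IS INDEPENDENT TO FINITE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform rates for relative error regression from censored time series are commonly derived by assuming that the whole censoring sequence is independent of the covariates and lifetimes. We determine how far this can be weakened. Suppose only that any $k$ of the censoring times are independent of the covariate–lifetime sequence. We take i.i.d. censoring times, bounded lifetimes with sufficient follow-up and all inverse moments, bounded covariate pair densities, and sufficiently fast polynomial mixing of the covariate–lifetime sequence. For smoothness $s$, dimension $d$ and $k\ge2$, the minimax uniform rate in probability is
$$(j/n)^{s/(2s+d+d/j)},\qquad j=\min(\lfloor k/2\rfloor,\lceil\log n\rceil).$$
For $k=1$ no estimator is consistent. The classical rate therefore holds exactly when $k$ is at least of order $\log n$. In the examples giving the lower bound, each of the two sequences is i.i.d. The Kaplan–Meier weighted kernel estimator attains the rate with a suitable kernel and bandwidth.

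*Key words and phrases.* Censored data, relative regression, minimax lower bound, $k$-wise independence, uniform convergence.

## 1. Introduction

Let $T>0$ be a lifetime and $X\in\mathbb R^d$ a covariate with density $f$. Park and Stefanski [12] showed that the mean squared relative error of prediction is minimized by
$$r(x)=\frac{m_1(x)}{m_2(x)},\qquad m_\ell(x)=\mathbb E[T^{-\ell}\mid X=x]f(x).$$
Jones et al. [9] studied kernel estimators of $r$, and Khardani and Slaoui [11] treated censored responses. For censored $\alpha$-mixing data, Guessoum and Ould Saïd [8] obtained uniform rates in ordinary regression, and Bouhadjera and Ould Saïd [3] did so in relative regression. Khardani, Nefzi and Thabet [10, Theorem 3.1] state the rate $(\log n/n)^{2/(d+4)}$, which is Stone's optimal rate [15] for complete i.i.d. data.

Independence enters [10] twice. The censoring time $C$ is taken independent of $(X,T)$, and assumption (4) of that paper requires that
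$$\text{the sequences }(X_i,T_i)_i\text{ and }(C_i)_i\text{ are independent.}\tag{1}$$
The authors observe that (1) may appear strong. Their bias and variance calculations involve only one or two censoring times at once, and their mixing condition concerns $(X_i,T_i)_i$ alone. This suggests asking how many censoring times at once must be independent of $(X_i,T_i)_i$ for the uniform rate to hold.

We show that no fixed number suffices. If the number is $k\ge2$, the dimension $d$ in the optimal exponent is replaced by $d(1+1/\lfloor k/2\rfloor)$. The loss affects every estimator, even if the censoring law is known and each of the two sequences is i.i.d. In a few small regions of the covariate space, censoring selects the visible lifetimes so that they imitate a different regression function. The hidden lifetimes make up the difference.

The closest earlier results are of two kinds. Tsiatis [16] showed that dependent censoring can imitate independent censoring of another lifetime law. We use this idea, although in our examples each $C_i$ is exactly independent of $(X_i,T_i)$.

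For sums of $k$-wise independent variables, tail bounds by moments are classical [14]. Their sharpness for bits was studied by Benjamini, Gurel-Gurevich and Peled [1], Bun and Steinke [5], and Derksen et al. [6]. Bradley and Pruss [4] built stationary $k$-wise independent sequences violating the central limit theorem, and our randomly shifted blocks belong to that tradition. A large deviation of a sum, however, does not exclude a better estimator. We need an entire false likelihood to appear as a component of the law of the data. Lemma 5.1 achieves this by interpolation at imaginary parameter values. We know of no earlier minimax bound for censored regression under independence of finite order.

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 lists some values of the exponent. The theorems are proved in Section 5 and the lemmas in the Appendix.

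## 2. Description of the model and estimator

Let $(X_i,T_i,C_i)_i$ be strictly stationary. We observe $(X_i,Y_i,\delta_i)_{1\le i\le n}$, where
$$Y_i=\min(T_i,C_i),\qquad \delta_i=1_{\{T_i\le C_i\}}.$$
Write $\xi=(X_i,T_i)_i$ for the whole covariate–lifetime sequence. We replace (1) by the following condition.

**(I$_k$)** For all indices $i_1,\dots,i_k$, the vector $(C_{i_1},\dots,C_{i_k})$ is independent of $\xi$.

Condition (1) holds if and only if (I$_k$) holds for every $k$. We denote it by (I$_\infty$).

Let $G$ be the distribution function of $C_i$, and $\bar G=1-G$. Its left-continuous Kaplan–Meier estimator is
$$\bar G_n(t)=\prod_{i:\,Y_i<t,\ \delta_i=0}\Big(1-\frac1{R(Y_i)}\Big),\qquad R(t)=\#\{i\le n:Y_i\ge t\}.$$
The estimator of [10] is
$$r_n=\frac{\widehat m_1}{\widehat m_2},\qquad \widehat m_\ell(x)=\frac1{nh^d}\sum_{i=1}^n\frac{\delta_iY_i^{-\ell}}{\bar G_n(Y_i)}K\Big(\frac{X_i-x}h\Big).\tag{2}$$
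We set $r_n=0$ where $\widehat m_2=0$. Left continuity only serves to avoid division by zero at the largest observation.

We write $\widetilde m_\ell$ for the same sum with $\bar G$ in place of $\bar G_n$. We write $\overline m_\ell$ for the complete-data sum, in which $\delta_iY_i^{-\ell}/\bar G_n(Y_i)$ is replaced by $T_i^{-\ell}$.

## 3. Assumptions and main results

Let $S=[0,1]^d$ and let $\|\cdot\|$ be the supremum norm on $S$. Fix $s>0$, $\tau>0$, and any continuous distribution function $G$ on $[0,\infty)$ with $0<G(\tau)<1$. Fix a constant $B$, sufficiently large in terms of $d,s,\tau,G$, and constants $B_a\ge B^a$ for $a=1,2,\dots$.

**(M)** The sequence $\xi$ is strongly mixing with $\alpha(i)\le Bi^{-\nu}$, for a fixed $\nu>\max(2,1+2d/s)$.

**(D)** The densities of $X_1$ and of $(X_1,X_i)$, $i\ge2$, are bounded by $B$.

**(R)** We have $0<T\le\tau$ and $\mathbb E[T^{-a}\mid X]\le B_a$ for all $a$. The functions $m_1,m_2$ have $s$-Hölder norm at most $B$ on $\mathbb R^d$, and $m_2\ge1/B$ on $S$.

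**(C)** The $C_i$ are i.i.d. with distribution function $G$.

**(K)** The kernel is continuous, is supported in $[-1,1]^d$, and has an integrable Fourier transform. It has integral one, and its moments of orders $1,\dots,\lceil s\rceil-1$ vanish.

The Hölder norm bounds the derivatives of order at most $\lceil s\rceil-1$, and the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest ones.

Let $\mathcal P_k$ be the class of laws satisfying (M), (D), (R), (C) and (I$_k$). Let $\mathcal P_k^0\subset\mathcal P_k$ consist of the laws with two further properties:

- the pairs $(X_i,T_i)$ are i.i.d. with a compactly supported $C^\infty$ density;
- the whole censoring sequence is independent of the family formed by all the covariates and any $k$ lifetimes.

**Discussion of the assumptions.** The case $s=2$ corresponds to assumption K2 of [10], and the product Epanechnikov kernel then satisfies (K). In this case (M) reads $\nu>d+1$. This follows from the condition $\nu>4$ of [10] when $d\le3$, and is stronger otherwise. It is needed only for the upper bound, whose proof does not rely on [10].

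No mixing condition is placed on the triples $(X_i,T_i,C_i)$. Under (1) they inherit one from (M) and (C). Our lower bounds do not concern models that assume joint mixing directly, such as that of El Ghouch and Van Keilegom [7].

For $2\le k\le\infty$, put
$$j=\min(\lfloor k/2\rfloor,\lceil\log n\rceil),\qquad h_{n,k}=(j/n)^{1/(2s+d+d/j)},\qquad\rho_{n,k}=h_{n,k}^s.\tag{3}$$

**Theorem 3.1.** *(i) For every $\eta>0$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $2\le k\le\infty$,*
$$\inf_{\widehat r}\ \sup_{P\in\mathcal P_k^0}P\big(\|\widehat r-r\|\ge c\rho_{n,k}\big)\ge1-\eta.$$
*The infimum is over all estimators, including those that use $G$.*

*(ii) There are two laws $P_+,P_-\in\mathcal P_1^0$ and $c>0$ such that, for every $n$, every estimator and every $x\in S$,*
$$\max_\pm P_\pm\big(|\widehat r(x)-r(x)|\ge c\big)\ge1/4.$$

**Theorem 3.2.** *Assume (K), and take $h=h_{n,k}$ in (2). For every $\eta>0$ there are $c'$ and $n_0$ such that, for all $n\ge n_0$ and $2\le k\le\infty$,*
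$$\sup_{P\in\mathcal P_k}P\big(\|r_n-r\|>c'\rho_{n,k}\big)\le\eta.$$

The constants do not depend on $k$, so $k$ may vary with $n$.

**Corollary 3.1.** *The rate $(\log n/n)^{s/(2s+d)}$ is attainable in probability, uniformly over $\mathcal P_{k_n}$, if and only if $\liminf k_n/\log n>0$.*

Each law in Theorem 3.1(i) satisfies assumptions M1, D1–D3, K2 and K3 of [10]. The bound on third derivatives in D3 is uniform over our examples only when $s\ge3$. The next result uses one fixed process with one smooth density.

**Theorem 3.3.** *Assume (K) with $s=2$, and use the bandwidth $h_n=(\log n/n)^{1/(d+4)}$ of [10]. Fix $2\le k<\infty$ and $\theta\in[0,2)$ with*
$$\theta>2-\frac d{2\lfloor k/2\rfloor}.$$
*There are a law $P\in\mathcal P_k^0$, under which $T_i$ is independent of $X_i$, and a constant $c>0$ such that*
$$\limsup_{n\to\infty}P\big(\|r_n-r\|\ge ch_n^\theta\big)=1.$$

Thus the bound $\|r_n-r\|=O(h_n^2)$ fails by a power of $n$ if (1) is replaced by (I$_k$). When $d>4\lfloor k/2\rfloor$ one may take $\theta=0$, and the estimator with this bandwidth is not even uniformly consistent.

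**Remark 3.1 (Complete data).** If $G(\tau)=0$, nothing is censored, and Lemma 5.3 gives the classical rate without any independence assumption. Every value $0<G(\tau)<1$ produces the full loss in the exponent.

**Remark 3.2 (Estimation at a point).** For fixed $x$ and $k\ge2$, the proof of Lemma 5.4 needs only one cube and second moments. For bandwidths in the range (6) below, the pointwise error is therefore $O_P(h^s+(\log n)^{3/2}(nh^d)^{-1/2})$. There is no polynomial loss at a fixed point.

## 4. Numerical values of the rates

For $s=2$ and fixed $k$, the minimax rate is $n^{-\beta}$ with the following values of $\beta$, computed from (3). The last column carries the usual logarithmic factor.

| $d$ | $k=1$ | $k=2,3$ | $k=4,5$ | $k=6,7$ | $k=\infty$ |
|---|---|---|---|---|---|
| 1 | inconsistent | 1/3 | 4/11 | 3/8 | 2/5 |
| 2 | inconsistent | 1/4 | 2/7 | 3/10 | 1/3 |
| 5 | inconsistent | 1/7 | 4/23 | 3/16 | 2/9 |

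## Conclusion

Under the assumptions of Section 3, independence of the two sequences can be weakened to order $\log n$ without changing the uniform rate, and no further. Among fixed orders, each even one improves the exponent, and the following odd one adds nothing. The estimator of [10] is minimax at every order $k\ge2$, provided its bandwidth is adjusted to $k$.

## 5. Auxiliary results and proofs

Constants in $\lesssim$ and $\asymp$ depend only on the fixed quantities of Section 3. The symbols $O_P$ are uniform over $k\ge2$ and $P\in\mathcal P_k$.

### The construction

For an integer $j\ge1$ and $v>0$, put
$$q(j,v)=\frac14\Big(\frac j{9(v+j)}\Big)^j.$$

**Lemma 5.1.** *In any finite number of variables there is a real polynomial*
$$L(w)=1+\sum_{|I|\ge2j+2}a_I\prod_{i\in I}w_i$$
*such that, whenever $\max_i|w_i|\le1$ and $\sum_iw_i^2\le v$,*
$$L(w)\ge\frac12+q(j,v)\prod_i(1+w_i).$$

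Choose $\tau_0\in(0,\tau)$ with $G(\tau_0)>0$, and set
$$\psi(y)=1_{\{y\ge\tau_0\}}-\frac{\bar G(\tau_0)}{G(\tau_0)}1_{\{y<\tau_0\}},\qquad\kappa=4\sup|\psi|\ge4.$$
Then $\int\psi\,dG=0$. Let $p_-$ and $p_+$ be $C^\infty$ densities supported in disjoint compact subintervals of $(\tau_0,\tau)$, with that of $p_-$ on the left. For $|u|\le1$, define
$$p_u=\frac{1+u}2p_++\frac{1-u}2p_-,\qquad\varrho(u)=\frac{\int t^{-1}p_u(t)\,dt}{\int t^{-2}p_u(t)\,dt}.$$
The function $\varrho$ is a ratio of affine functions with positive denominator. It is also a weighted mean of $t$, so $\varrho(-1)<\varrho(1)$. Hence
$$\varrho'\ge c_0>0\quad\text{on }[-1,1].\tag{4}$$
Let $f$ be a compactly supported $C^\infty$ density, equal to a constant $f_0>0$ on $S$.

Take two measurable functions $u,u^*:\mathbb R^d\to[-1/\kappa,1/\kappa]$. The first describes the true lifetime law, and the second the law to be imitated. Given the covariates, the *reference law* makes all $T_i$ and $C_i$ independent, with $T_i\sim p_{u(X_i)}$ and $C_i\sim G$. Put
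$$W_i=\psi(C_i)\Big(\frac{p_{u^*(X_i)}(T_i)}{p_{u(X_i)}(T_i)}-1\Big).\tag{5}$$
If $|u(X_i)|,|u^*(X_i)|\le\epsilon\le1/\kappa$, the bracket is at most $4\epsilon$ in absolute value, so $|W_i|\le\kappa\epsilon\le1$.

Now take a finite or countable family of disjoint cubes $Q$. Each has an integer block length $N_Q$, a number $\mu_Q>0$, and a bound $\epsilon_Q\in(0,1/\kappa]$ for $|u|$ and $|u^*|$ on $Q$. Put $v_Q=\kappa^2\epsilon_Q^2\mu_Q$. Define a process in three steps.

1. Draw $X_i$, $i\in\mathbb Z$, independently from $f$.
2. Independently for each $N$, cut $\mathbb Z$ into consecutive blocks of length $N$, with a uniform random offset. A *group* is the set of indices $i$ in one block of length $N_Q$ for which $X_i\in Q$. It is *small* if it has at most $\mu_Q$ elements.
3. Give the pairs $(T_i,C_i)$ of each small group the density $L((W_i)_i)$ relative to the reference law, using Lemma 5.1 with $v=v_Q$. Give all other pairs the reference law. Make these draws independently.

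For a given group and given covariates, let $O_u$ be the law of its observations $(Y_i,\delta_i)$ under the reference law. Define $O_{u^*}$ likewise, with $u^*$ in place of $u$.

**Lemma 5.2.** *(a) Under the density $\prod_i(1+W_i)$, the observations have law $O_{u^*}$.*

*(b) The process above is well defined and strictly stationary. The pairs $(X_i,T_i)$ are i.i.d. with density $f(x)p_{u(x)}(t)$, and (C) holds. For $k\le2j+1$, both (I$_k$) and the second property defining $\mathcal P_k^0$ hold.*

*(c) Given the covariates and offsets, the law of the observations in a small group dominates the measure $\frac12O_u+q(j,v_Q)O_{u^*}$.*

### Bounds for the estimator

In the next three lemmas, (K) holds, $\ell\in\{1,2\}$, and
$$n^{-1/(2s+d)}\le h\le n^{-1/(4s+4d)}.\tag{6}$$

**Lemma 5.3.** *Under (M), (D) and (R),*
$$\|\overline m_\ell-m_\ell\|=O_P\Big(h^s+\sqrt{\frac{\log n}{nh^d}}\Big).$$

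**Lemma 5.4.** *On $\mathcal P_k$, uniformly over integers $1\le j\le k/2$,*
$$\|\widetilde m_\ell-\overline m_\ell\|=O_P\Big(\sqrt{\frac{jh^{-d/j}}{nh^d}}\Big).$$

**Lemma 5.5.** *Let $\iota=1$ for $k\in\{2,3\}$ and $\iota=0$ for $k\ge4$. On $\mathcal P_k$,*
$$\|\widehat m_\ell-\widetilde m_\ell\|=O_P\Big(\sqrt{\frac{(\log n)^{1+2\iota}}{nh^d}}\Big).$$

For $h=h_{n,k}$ and large $n$, uniformly in $k$, condition (6) holds and
$$nh^{2s+d}=jh^{-d/j}\ge d\log(1/h)\asymp\log n.\tag{7}$$

### Proofs of the main results

*Proof of Theorem 3.1.* (i) Let $j$ and $h=h_{n,k}$ be as in (3), and fix an integer $A\ge18$. Place $M=\lfloor1/h\rfloor^d$ disjoint open cubes $Q$ of side $h$ in $S$, with centres $x_Q$. Let $\phi$ be a $C^\infty$ function supported in $(-1/2,1/2)^d$, with $0\le\phi\le1$ and $\phi(0)=1$. For $\omega\in\{-1,1\}^M$, set
$$u(x)=\epsilon\sum_Q\omega_Q\phi\Big(\frac{x-x_Q}h\Big),\qquad u^*=-u,\qquad\epsilon=c_1h^s,$$
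where $0<c_1\le1/\kappa$.

The $s$-Hölder norm of $u$ is bounded independently of $n$, $k$ and $\omega$. Since $m_\ell$ is $f$ times an affine function of $u$, i.i.d. pairs with density $f(x)p_{u(x)}(t)$ satisfy (M), (D) and (R). Moreover, $r(x_Q)=\varrho(\omega_Q\epsilon)$. By (4), an estimate with uniform error less than $c_0\epsilon$ determines every sign $\omega_Q$.

Take $N_Q=N=An$, $\mu_Q=2N/M$ and $\epsilon_Q=\epsilon$. By (7), the common value $v$ of the $v_Q$ satisfies $v\lesssim c_1^2AjM^{1/j}$. Choose $\sigma\in(0,1]$ such that $\sigma\lceil\log n\rceil\le\frac12\log M$ for all large $n$ and all $k$. Then choose $c_1$, independently of $n$ and $k$, so that
$$v\le\sigma jM^{1/j}/A.\tag{8}$$
We bound the error probability for testing the two equally likely values of $\omega_Q$ from one small group.

*Case 1: $M^{1/j}\ge A$.* Since $M\le n$ and $A>e$, we have $j<\log n$. Thus $j=\lfloor k/2\rfloor$, and the process of Lemma 5.2 belongs to $\mathcal P_k^0$. Changing the sign $\omega_Q$ exchanges $O_u$ and $O_{u^*}$. By Lemma 5.2(c), both laws of the observations dominate $q(j,v)(O_u+O_{u^*})$. By (8), $v+j\le2jM^{1/j}/A$. Every test therefore has error probability at least
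$$q(j,v)\ge\frac1{4M}\Big(\frac A{18}\Big)^j\ge\frac A{72M}.$$

*Case 2: $M^{1/j}<A$.* Keep the groups, but use the reference law for all pairs. This process belongs to $\mathcal P_\infty^0\subset\mathcal P_k^0$. Bounding the Kullback–Leibler divergence of each lifetime by its $\chi^2$ divergence, we see that the two laws of a small group have divergence at most
$$16\epsilon^2\mu_Q\le v\le\sigma j\le\tfrac12\log M.$$
The inequality $\int\min(dP,dP')\ge\frac12e^{-KL(P,P')}$ [17, Lemma 2.6] gives error probability at least $\frac14M^{-1/2}$. This exceeds $A/(72M)$ for large $n$.

In either case, give $\omega$ the uniform prior. With probability at least $1-1/A$, the indices $1,\dots,n$ lie in one block. Condition on such an offset, and reveal all covariates and observations of that block. At least $M/2$ of its groups are small, because the block has only $N$ indices.

Given the covariates, the signs and observations of different cubes are independent. Observations outside the cubes carry no information on $\omega$. The best probability of finding all signs is thus the product of the best probabilities for the individual signs. It follows that every estimator satisfies
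$$2^{-M}\sum_\omega P_\omega\big(\|\widehat r-r\|<c_0c_1\rho_{n,k}\big)\le\frac1A+\Big(1-\frac A{72M}\Big)^{M/2}\le\frac1A+e^{-A/144}.$$
Taking $A$ large proves (i).

(ii) Take $u\equiv\pm1/\kappa$ and $u^*\equiv0$. Draw one fair sign $\varsigma$. Given $\varsigma$, let the triples be i.i.d., with $X_i\sim f$ and with density $1+\varsigma W_i$ relative to the reference law.

Integrating out either $T_i$ or $C_i$ replaces this factor by one. If only one factor remains, averaging over $\varsigma$ removes it too. Hence the two resulting laws $P_\pm$ belong to $\mathcal P_1^0$.

Given $\varsigma=1$, the whole observed sequence has the same law under $P_+$ and $P_-$, by Lemma 5.2(a). The two regression functions differ by at least $2c_0/\kappa$ on $S$. This proves (ii) with $c=c_0/\kappa$. □

*Proof of Theorem 3.2.* By (7), the bounds in Lemmas 5.3 and 5.4 are $O_P(h^s)$. The same holds in Lemma 5.5 when $k\ge4$. When $k\in\{2,3\}$, we have $j=1$ and $(\log n)^3\lesssim h^{-d}$, so it holds then too. Thus $\|\widehat m_\ell-m_\ell\|=O_P(\rho_{n,k})$.

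With probability tending to one, $\widehat m_2\ge1/(2B)$ on $S$. Since $0<r\le\tau$, the result follows from
$$r_n-r=\frac{(\widehat m_1-m_1)-r(\widehat m_2-m_2)}{\widehat m_2}.\qquad\square$$

*Proof of Corollary 3.1.* By Theorem 3.1(ii), we may assume $k_n\ge2$. Put $y=d\log(1/h_{n,k_n})/j$, so that $y\asymp(\log n)/j$ is bounded away from zero. By (7),
$$n\rho_{n,k_n}^{(2s+d)/s}\asymp\frac{e^y}y\log n.$$
This is $O(\log n)$ exactly when $y$ is bounded, that is, when $\liminf k_n/\log n>0$. Theorems 3.1 and 3.2 complete the proof. □

*Proof of Theorem 3.3.* Let $j=\lfloor k/2\rfloor$, and choose disjoint cubes $S_1,S_2,\dots$ in $S$. We assign a sample size $n_g$ to each $S_g$, and write $h=h_{n_g}$.

Pack $S_g$ with $M_g$ disjoint open cubes $Q$ of side $2h$. For these cubes take
$$\epsilon_Q=\epsilon_g=h^\theta/\kappa,\qquad N_Q=gn_g,\qquad\mu_Q=2gn_gf_0(2h)^d.$$
Then $v_Q\asymp gh^{2\theta-4}\log n_g$. Put $q_g=q(j,v_Q)$. For fixed $g$ and $n_g\to\infty$, the product $M_gq_g$ is of order
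$$h^{-d+j(4-2\theta)}(\log n_g)^{-j},$$
which tends to infinity by the condition on $\theta$. We may therefore choose increasing $n_g$ with $M_gq_g\ge g$.

Apply Lemma 5.2 with $u\equiv0$, and with $u^*=\epsilon_g$ on $S_g$ and zero elsewhere. This gives one law $P\in\mathcal P_k^0$, with $r\equiv\varrho(0)$.

Let $n=n_g$ and $g\to\infty$. With probability at least $1-1/g$, the sample lies in one block of length $gn$. Condition on such an offset. For $Q\subset S_g$ with centre $x_Q$, let $E_Q$ be the event
$$\Big|\widetilde m_\ell(x_Q)-f_0\int t^{-\ell}p_{\epsilon_g}(t)\,dt\Big|\le h^{1+\theta/2},\qquad\ell=1,2.$$
Given the covariates, it depends only on the observations in the group of $Q$. Let $\pi_Q$ be its conditional probability under $O_{u^*}$.

If the covariates are i.i.d. and the observations follow $O_{u^*}$, the difference above has mean zero and variance $O(1/(nh^d))=O(h^4)$. Chebyshev's inequality gives $\mathbb E\pi_Q\to1$, uniformly in $Q$. It also shows that the group of $Q$ is small with probability tending to one.

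By Markov's inequality, with probability tending to one, at least $M_g/2$ cubes have a small group and $\pi_Q\ge1/2$. For such covariates, Lemma 5.2(c) and the independence of groups bound the probability that no $E_Q$ occurs by
$$(1-q_g/2)^{M_g/2}\le e^{-g/4}.$$

Finally, $h^{1+\theta/2}=o(\epsilon_g)$, and Lemma 5.5 gives $\|\widehat m_\ell-\widetilde m_\ell\|=O_P(h^2\log n)=o_P(\epsilon_g)$. With probability tending to one, some $Q$ therefore satisfies $|r_n(x_Q)-\varrho(\epsilon_g)|\le c_0\epsilon_g/2$. By (4), $\|r_n-r\|\ge c_0\epsilon_g/2$ on this event. □

## Appendix

*Proof of Lemma 5.1.* Let $e_g(w)$ be the elementary symmetric polynomial of degree $g$. Define
$$\Phi(z)=\sum_{g\ge0}e_{2g}(w)z^g=\frac12\prod_i(1+\sqrt z\,w_i)+\frac12\prod_i(1-\sqrt z\,w_i).$$
Take the nodes $z_a=-a/v$, $0\le a\le j$. The Lagrange weights for evaluation at $1$ are
$$\lambda_a=\prod_{b\ne a}\frac{1-z_b}{z_a-z_b}=\prod_{b\ne a}\frac{v+b}{b-a}.$$
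They satisfy $\sum_a\lambda_az_a^g=1$ for $0\le g\le j$. With $q=q(j,v)$, set
$$L(w)=1+2q\Big(\Phi(1)-\sum_{a=0}^j\lambda_a\Phi(z_a)\Big).$$
The terms of degree at most $2j$ cancel in the bracket, and there are no terms of odd degree. So $L$ has the required form.

Since $\sqrt{z_a}$ is purely imaginary,
$$|\Phi(z_a)|\le\prod_i(1+aw_i^2/v)^{1/2}\le e^{j/2}.$$
Also,
$$\sum_a|\lambda_a|\le\sum_a\frac{(v+j)^j}{a!(j-a)!}=\frac{(2(v+j))^j}{j!}\le\Big(\frac{2e(v+j)}j\Big)^j.$$
Because $2e^{3/2}<9$, we obtain $2q|\sum_a\lambda_a\Phi(z_a)|\le1/2$. Finally, $2\Phi(1)\ge\prod_i(1+w_i)$, since all $|w_i|\le1$. □

*Proof of Lemma 5.2.* Under the reference law, $W_i$ integrates to zero in $T_i$ alone, and also in $C_i$ alone.

(a) The tilted law of one pair is $(1+W_i)p_{u(X_i)}(t)\,dt\,G(dy)$. For $y\ge\tau_0$ it equals $p_{u^*(X_i)}(t)\,dt\,G(dy)$. For $y<\tau_0$, the observation is $(y,0)$ whatever the lifetime, and integration in $t$ leaves $G(dy)$. The observation thus has the law obtained by independent censoring of $p_{u^*(X_i)}$.

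(b) By Lemma 5.1, $L$ is positive on a small group. Each nonconstant monomial involves at least $2j+2$ indices. Integrating out all but at most $2j+1$ censoring times therefore replaces $L$ by one. The same holds for lifetimes. In particular, $L$ is a probability density.

Consequently, the family consisting of all covariates, all lifetimes and any $2j+1$ censoring times has the same law as under the reference model. So does the family consisting of all covariates, all censoring times and any $2j+1$ lifetimes. These laws do not depend on the offsets, which proves the independence assertions. Stationarity follows because the covariates and the random partitions are jointly shift invariant, and step 3 commutes with shifts.

(c) This follows from (a) and the inequality in Lemma 5.1. □

**Reduction to cubes.** For the remaining proofs, cover $S$ by $O(h^{-d})$ cubes $Q$ of side $h$. Let $Q^*$ be the concentric cube of side $3h$. Write $K(x)=\int e^{\mathrm i\langle z,x\rangle}\widehat K(z)\,dz$. For random variables $\zeta_i$, put
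$$\Sigma_Q(z)=\sum_{i=1}^n1_{\{X_i\in Q^*\}}e^{\mathrm i\langle z,X_i\rangle/h}\zeta_i.$$
Fourier inversion gives
$$\sup_{x\in S}\Big|\sum_iK\Big(\frac{X_i-x}h\Big)\zeta_i\Big|\le\max_Q\int|\Sigma_Q(z)|\,|\widehat K(z)|\,dz.\tag{9}$$
The same inequality holds with both sums centred.

*Proof of Lemma 5.3.* Taylor's formula and (K) give $\|\mathbb E\overline m_\ell-m_\ell\|\lesssim h^s$.

We use the Fuk–Nagaev inequality [13, Theorem 6.2] in the following form. Suppose that the $Z_i$ are centred, $|Z_i|\le b$, their mixing coefficients satisfy (M), and $\sum_{i,i'\le n}|\operatorname{Cov}(Z_i,Z_{i'})|\le\sigma_n^2$. Then, for $y>0$ and $p\ge1$,
$$P\Big(\Big|\sum_{i\le n}Z_i\Big|\ge4y\Big)\lesssim\Big(1+\frac{y^2}{p\sigma_n^2}\Big)^{-p/2}+\frac np\Big(\frac{pb}y\Big)^{\nu+1}.\tag{10}$$

Let $a\in\{1,2,4\}$ and $\zeta_i=\min(T_i^{-a},n^\gamma)$, with $\gamma>0$ small. All inverse moments are bounded. Hence the truncation changes no term with probability tending to one, and changes $\mathbb E\Sigma_Q(z)$ by $O(1)$.

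The real and imaginary parts of a summand have variance $O(h^d)$. By (D) and the covariance inequality for bounded mixing variables, their covariances at lag $i$ are $O(n^{2\gamma}\min(h^{2d},i^{-\nu}))$. The sum over lags is $O(n^{2\gamma}h^{2d(1-1/\nu)})$. This is $O(h^d)$ for small $\gamma$, by (6) and $\nu>2$. We may thus take $\sigma_n^2\asymp nh^d$.

Take $p=\log n$ and $y_0=e^2\sigma_n\sqrt{\log n}$. For $y\ge y_0$ and large $n$, (10) gives
$$P\big(|\Sigma_Q(z)-\mathbb E\Sigma_Q(z)|\ge8y\big)\lesssim\Big[n^{-2}+n\Big(\frac{n^\gamma\log n}{y_0}\Big)^{\nu+1}\Big]\Big(\frac{y_0}y\Big)^2.\tag{11}$$
By (6), $y_0\gtrsim n^{s/(2s+d)}$ and $h^{-d}\le n^{d/(2s+d)}$. Since $s(\nu+1)>2s+2d$, the square bracket is $o(h^d)$ for small $\gamma$. Integration in $y$ yields
$$\mathbb E\big(|\Sigma_Q(z)-\mathbb E\Sigma_Q(z)|-8y_0\big)_+=o(h^dy_0),$$
uniformly in $Q$ and $z$. Integrate against $|\widehat K|$ and sum over $Q$. The centred version of (9) is then $O_P(y_0)$, which proves the lemma. □

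Inequality (11) with $z=0$ also shows that, for a suitable constant $c_2$, the event
$$\Omega_n=\Big\{\max_{\ell=1,2}\max_Q\sum_i1_{\{X_i\in Q^*\}}T_i^{-2\ell}\le c_2nh^d\Big\}$$
has probability tending to one uniformly. This event depends only on $\xi$.

*Proof of Lemma 5.4.* Take $\zeta_i=T_i^{-\ell}(\delta_i/\bar G(T_i)-1)$ and condition on $\xi$. By (C) and (I$_k$), these variables are centred and $k$-wise independent. They satisfy $|\zeta_i|\le T_i^{-\ell}/\bar G(\tau)$.

The moments of order $2j$ of the real and imaginary parts of $\Sigma_Q(z)$ are thus the same as for independent summands. On $\Omega_n$, Hoeffding's inequality for independent summands bounds their $L^{2j}$ norms by a constant times $\sqrt{jnh^d}$.

Apply Minkowski's inequality to each integral in (9), and bound the maximum of the $2j$-th powers by their sum. The right side of (9) then has conditional $L^{2j}$ norm at most a constant times $h^{-d/(2j)}\sqrt{jnh^d}$. Division by $nh^d$ and Markov's inequality finish the proof. □

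*Proof of Lemma 5.5.* Put $\Delta_i=\delta_i|1/\bar G_n(Y_i)-1/\bar G(Y_i)|$. On $\Omega_n$, the Cauchy–Schwarz inequality gives
$$\|\widehat m_\ell-\widetilde m_\ell\|\lesssim(nh^d)^{-1/2}\Big(\sum_i\Delta_i^2\Big)^{1/2}.$$
It suffices to prove
$$\sum_i\Delta_i^2=O_P\big((\log n)^{1+2\iota}\big).\tag{12}$$

*Step 1: a chaining bound.* For $k$-wise independent real variables $Z_1,\dots,Z_N$,
$$\mathbb E\sup_I\Big|\sum_i\big(1_{\{Z_i\in I\}}-P(Z_i\in I)\big)\Big|^2\lesssim N(\log2N)^{2\iota},\tag{13}$$
where $I$ ranges over intervals.

To see this, apply the randomized probability integral transform of the average distribution function. We may then assume that the average law is uniform on $[0,1]$. Consider dyadic intervals of levels $a\le\lceil\log_2N\rceil$. The centred count of such an interval has second moment at most $N2^{-a}$. If $k\ge4$, its fourth moment is at most
$$3(N2^{-a})^2+N2^{-a}\le5(N2^{-a})^2.$$
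The maximum absolute centred count at level $a$ therefore has $L^2$ norm at most $\sqrt N$, and at most $5^{1/4}2^{-a/4}\sqrt N$ if $k\ge4$. By monotonicity, the supremum over initial intervals is at most one plus the sum of these maxima. This proves (13).

*Step 2: the product-limit estimator.* Condition on $\xi$ for the rest of the proof. As in [2], we reduce the Kaplan–Meier error to empirical processes. Let
$$V(t)=\#\{i\le n:T_i\ge t\},\qquad\mathcal N(I)=\#\{i\le n:C_i\in I,\ C_i<T_i\}.$$
Then $\mathbb ER(t)=V(t)\bar G(t)$ and $\mathbb E\mathcal N(dt)=V(t)G(dt)$. Almost surely, no censoring time equals another censoring time or a lifetime.

For $t\le\max_iT_i$, put $H(t)=1-\int_{[0,t)}d\mathcal N/V$. At an atom $y$ of $\mathcal N$,
$$(\bar G_n-H)(y+)=\Big(1-\frac1{R(y)}\Big)(\bar G_n-H)(y)+\frac1{R(y)}\Big(\frac RV-H\Big)(y).$$
This is a convex combination, and $\bar G_n-H$ is initially zero. Hence
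$$|\bar G_n(t)-\bar G(t)|\le2\sup_{y\le t}|H(y)-\bar G(y)|+\sup_{y\le t}\Big|\frac{R(y)}{V(y)}-\bar G(y)\Big|.\tag{14}$$

For $0\le a\le\log_2n$, let $J_a=\{t\ge0:2^a\le V(t)<2^{a+1}\}$. Let $D_a$ be the larger of $\sup_{J_a}|R-\mathbb ER|$ and $\sup_{I\subset J_a}|\mathcal N(I)-\mathbb E\mathcal N(I)|$, with $D_a=0$ if $J_a$ is empty.

Fewer than $2^{a+1}$ indices can contribute on $J_a$. Apply (13) to their $Y_i$, and to the variables equal to $C_i$ when $\delta_i=0$ and to $-1$ otherwise. This gives $\mathbb ED_a^2\lesssim2^a(a+1)^{2\iota}$.

On $J_a$, the function $1/V$ is monotone and at most $2^{-a}$. Its integral against $\mathcal N-\mathbb E\mathcal N$ over any subinterval is therefore at most $2^{-a}D_a$ in absolute value. By (14) and Minkowski's inequality,
$$\sup_{J_a}|\bar G_n-\bar G|\le F_a:=3\sum_{b\ge a}2^{-b}D_b,\qquad\mathbb EF_a^2\lesssim2^{-a}(a+1)^{2\iota}.\tag{15}$$

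*Step 3: summation.* Choose a large fixed $a_0$, and let $n\ge2^{a_0}$. By (15), the event $F_{a_0}\le\bar G(\tau)/2$ has probability as close to one as desired. On it, $\Delta_i\lesssim F_a$ whenever $T_i\in J_a$ and $a\ge a_0$.

Let $t_0$ be the $2^{a_0}$-th largest lifetime. On the same event, $\bar G_n(t_0)\ge\bar G(\tau)/2$. Fewer than $2^{a_0}$ indices have $T_i>t_0$, and only these can be censored at or after $t_0$. If such an index is uncensored, every factor in $\bar G_n(T_i)$ is at least $1/2$. Thus $\bar G_n(T_i)\ge2^{-2^{a_0}}\bar G(\tau)/2$.

These indices contribute to (12) at most a constant depending on $a_0$. The others contribute at most a constant times
$$\sum_{a\le\log_2n}2^aF_a^2,$$
whose expectation is $O((\log n)^{1+2\iota})$ by (15). All bounds are uniform in $\xi$, so (12) follows. □
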